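# A first-order primal-dual method for convex optimization with differentiable, proximable and linear composite terms: convergence without Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of the Condat–Vũ algorithm requires a Lipschitz gradient and an inequality tying the step sizes to the Lipschitz constant. We show that both requirements can be replaced by conditions on the relaxation parameters. We assume that a primal-dual solution exists and that the smooth terms are Fréchet-differentiable on open domains in Hilbert spaces. For arbitrary fixed step sizes, the iterates then converge weakly if the relaxation parameters are nonsummable, stay below an explicit cap and pass an Armijo-type test. Summable errors are allowed. With exact computations and a starting point in the relevant domains, backtracking on the relaxation parameter alone ensures convergence, with no additional proximity step and no knowledge of any constant of the problem. The cap is optimal for relaxation in $]0,1]$, and differentiability cannot be dropped.

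## 1 Introduction – Problem Formulation

Throughout, $\mathcal X$ and $\mathcal Y$ are real Hilbert spaces. We use the notation of [4]: $\Gamma_0$ for the proper lower semi-continuous convex functions, $G^*$ for the conjugate, $\partial G$ for the subdifferential and $\operatorname{prox}_G$ for the proximity operator. We study the problem

$$\text{Find }\hat x\in\operatorname*{argmin}_{x\in\mathcal X}\ \inf_{y'\in\mathcal Y}\ F(x)+G(x)+H(Lx-y')+K(y'),\tag{1}$$

under the following standing assumptions.

- $F,G\in\Gamma_0(\mathcal X)$, $H,K\in\Gamma_0(\mathcal Y)$, and $L:\mathcal X\to\mathcal Y$ is linear and bounded.
- $F$ and $K^*$ have open domains, on which they are Fréchet-differentiable.
- The following inclusions have a solution:

$$0\in\partial G(\hat x)+\nabla F(\hat x)+L^*\hat y,\qquad 0\in\partial H^*(\hat y)+\nabla K^*(\hat y)-L\hat x.\tag{2}$$

A solution of (2) solves (1) and its dual. If $K^*=0$, the objective is $F+G+H\circ L$.

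For $K^*=0$, Condat [1, Theorem 1] proved that Algorithm 1 below converges weakly when the errors are summable, the relaxation parameters lie in $[\epsilon,1]$, $\nabla F$ is $\beta$-Lipschitz on $\mathcal X$, and

$$\frac1\tau-\sigma\|L\|^2>\frac\beta2.\tag{3}$$

The Lipschitz hypothesis excludes many common terms, such as $\|Mx-b\|_p^p$ for $1<p\ne2$, exponential losses, logarithmic barriers and the Poisson negative log-likelihood. It is also central to the proof, which relies on the cocoercivity of $\nabla F$.

We prove a theorem that contains the one of [1] and assumes neither (3) nor any modulus of continuity of the gradients. The iteration is unchanged and $\tau,\sigma$ remain constant. The conditions on the relaxation are given in Sect. 2 and convergence is proved in Sect. 3. Sect. 4 contains a rule that does not use $\|L\|$, results for Hölder gradients, and examples showing the limits of the theorem.

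## 2 Algorithm and Proposed Relaxation Rule

For $z=(x,y)$, set $J(z)=F(x)+K^*(y)$ and $\|z\|_{\tau,\sigma}^2=\|x\|^2/\tau+\|y\|^2/\sigma$. The set $\Omega=\operatorname{dom}J$ is open.

**Algorithm 1** [1–3]. Given $\tau,\sigma>0$ and $z_0\in\Omega$, compute for $n\ge0$

$$\left|\begin{array}{l}
1.\ \ \tilde x_{n+1}=\operatorname{prox}_{\tau G}\big(x_n-\tau(\nabla F(x_n)+e_{F,n})-\tau L^*y_n\big)+e_{G,n}\\[2pt]
2.\ \ \tilde y_{n+1}=\operatorname{prox}_{\sigma H^*}\big(y_n-\sigma(\nabla K^*(y_n)+e_{K,n})+\sigma L(2\tilde x_{n+1}-x_n)\big)+e_{H,n}\\[2pt]
3.\ \ z_{n+1}=z_n+\rho_nd_n,\quad\text{where }d_n=(\tilde x_{n+1},\tilde y_{n+1})-z_n .
\end{array}\right.\tag{4}$$

The terms $e_{F,n},e_{G,n},e_{K,n},e_{H,n}$ are computational errors.

Let $D(z',z)=J(z')-J(z)-\langle\nabla J(z),z'-z\rangle\in[0,+\infty]$. We require

$$0<\rho_n\le\bar\rho,\qquad D(z_n+\rho_nd_n,z_n)\le\gamma\rho_n\|d_n\|_{\tau,\sigma}^2+\eta_n,\tag{5}$$

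where $\eta_n\ge0$ and $\sum_n\eta_n<+\infty$. This keeps the iterates in $\Omega$. The constants $\bar\rho,\gamma>0$ must satisfy one of two conditions:

$$\boxed{\begin{array}{llll}
\text{(A)}&\bar\rho\le1,&\lambda:=\bar\rho\,(1-\bar\rho/4)\,\tau\sigma\|L\|^2<1,&\gamma<\frac{\bar\rho}{4}(1-\sqrt\lambda);\\[4pt]
\text{(B)}&\bar\rho<2,&\lambda:=\tau\sigma\|L\|^2<1,&\gamma<(1-\frac{\bar\rho}{2})(1-\sqrt\lambda).
\end{array}}$$

Neither involves $F$ or $K$. Condition (A) can be met for every pair $(\tau,\sigma)$, while (B) permits over-relaxation.

**Backtracking rule.** After Steps 1 and 2, take for $\rho_n$ the first of $\bar\rho,\bar\rho/2,\bar\rho/4,\dots$ that satisfies (5) with $\eta_n=0$.

The search is finite. Indeed, $\bar\rho$ is accepted if $d_n=0$, and otherwise $D(z_n+\rho d_n,z_n)=o(\rho)$ as $\rho\to0$. Each trial costs one value of $J$.

### 2.1 Relationship to Existing Results

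The journal version [2] of [1] allows over-relaxation, and Vũ [3] treats the term $K$. Later work enlarges the parameter ranges [5, 6] or establishes rates under (3) [7]. These results concern Lipschitz gradients.

The linesearch method of Malitsky and Pock [8] avoids knowing the constants. The adaptive methods of [9, 10] handle locally Lipschitz gradients in finite dimension. They all vary the step sizes and the extrapolation. Bregman variants [11] change the proximity operators. Tseng's method [12] has a linesearch for continuous operators, but it adds a correction step and recomputes the resolvent at each trial. To our knowledge, iteration (4) has not been shown to converge for merely differentiable terms.

#### 2.1.1 Case $F=0$, $K^*=0$

Here the test in (5) always holds. For $\bar\rho=1$, the step-size condition in (A) is $\tau\sigma\|L\|^2<4/3$, which is known for the unrelaxed Chambolle–Pock method [13–15]. Larger products are obtained in [15–17] by reducing the extrapolation, which we keep fixed.

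#### 2.1.2 Case $L=0$, $K^*=0$

The primal iteration is then the forward-backward method. Backtracking on its relaxation parameter was analysed by Bello Cruz and Nghia [18] and Salzo [19]. These are the closest works, and (5) is modelled on their tests. In infinite dimension they assume that $\nabla F$ is uniformly continuous on bounded or weakly compact sets, which we do not need. They also use the decrease of the objective, which is lost when $L\ne0$.

## 3 Convergence Proof

Our main results are the following. Write $\bar e_n=\|e_{F,n}\|+\|e_{G,n}\|+\|e_{K,n}\|+\|e_{H,n}\|$.

**Theorem 1.** *Under the standing assumptions, let $\tau,\sigma>0$ and let (A) or (B) hold. Suppose that (5) holds for every $n$, that $\sum_n\rho_n=+\infty$, and that*

$$\bar e_n\to0,\qquad\sum_n\rho_n\bar e_n<+\infty.\tag{6}$$

*Then $(x_n,y_n)$ converges weakly to a solution of (2), and $\sum_n\rho_n\|d_n\|^2<+\infty$.*

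**Theorem 2.** *Under the standing assumptions, let $\rho_n$ be given by the backtracking rule. Suppose either that (B) and (6) hold, or that (A) holds, there are no errors and $x_0\in\operatorname{dom}G$. Then the conclusions of Theorem 1 hold.*

**Remark.** The hypotheses of [1, Theorem 1] imply those of Theorem 1. They give (6), $\sum\rho_n=+\infty$, and (B) with $\bar\rho=1$ and $\gamma$ small. Moreover, by [2], the error-free map $T$ defined by Steps 1 and 2 is $1/\delta$-averaged for an equivalent Hilbert norm $|\cdot|$, with $\delta>1$. Thus, for a solution $\hat z$,

$$|z_n+\rho_n(Tz_n-z_n)-\hat z|^2\le|z_n-\hat z|^2-\rho_n(\delta-\rho_n)|Tz_n-z_n|^2.$$

With summable errors, it follows that $(z_n)$ is bounded and then that $\sum\|z_{n+1}-z_n\|^2<+\infty$. So (5) holds with $\eta_n=\frac\beta2\|x_{n+1}-x_n\|^2$.

In our setting $T$ need not be Lipschitz, and the metric of [1] may be indefinite. We therefore use an energy with two parts. The first adds a Bregman distance to the quadratic form of [1], a device from continuous-time gradient-projection and forward-backward dynamics [20, 21]. The second is related to Fukushima's regularized gap function [22]. We evaluate it at running averages of past subgradients, in the spirit of Zames–Falb multipliers [23]. Because of this averaging, we never have to estimate $\nabla F(x_{n+1})-\nabla F(x_n)$.

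We use three standard facts [4].

- The gradient of a convex function that is Fréchet-differentiable on an open set is continuous there.
- The graph of a maximal monotone operator is sequentially closed for weak convergence of the points and strong convergence of the values. This applies to $\partial J$ and to $A:(x,y)\mapsto(\partial G(x)+L^*y)\times(\partial H^*(y)-Lx)$.
- If nonnegative sequences satisfy $\alpha_{n+1}\le(1+\chi_n)\alpha_n-\beta_n+\xi_n$, with $\chi_n$ and $\xi_n$ summable, then $\alpha_n$ converges and $\beta_n$ is summable.

### 3.1 Reductions

Substituting $x=\sqrt\tau x'$ and $y=\sqrt\sigma y'$, and replacing $L$ by $\sqrt{\tau\sigma}L$, we may assume that $\tau=\sigma=1$.

The error-free map $T$ is continuous on $\Omega$, and its fixed points are the solutions of (2). Put

$$Tz_n=(p_n,q_n),\qquad v_n=Tz_n-z_n=(a_n,b_n),\qquad f_n=\nabla F(x_n).$$

Proximity operators are nonexpansive, so $d_n=v_n+e_n$ with $e_n=(e_n^x,e_n^y)$ and $\|e_n\|\le C\bar e_n$. Here and below, $C$ denotes constants independent of $n$. The definition of $T$ gives

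$$g_n:=-a_n-f_n-L^*y_n\in\partial G(p_n),\qquad -Pv_n-\nabla J(z_n)\in A(Tz_n),\qquad P=\begin{pmatrix}I&-L^*\\-L&I\end{pmatrix}.\tag{7}$$

Fix a solution $\hat z$ and translate it to the origin. From each of $F,G,K^*,H^*$, subtract the affine minorant given by its subgradient in (2). This preserves (5) and (7). We may thus assume that these four functions are nonnegative and vanish at $0$. Their conjugates are then nonnegative, $\nabla J(0)=0$ and $0\in A(0)$.

Set $j_n=\langle\nabla J(z_n),z_n\rangle\ge0$. Convexity gives $\langle\nabla J(z_n),z\rangle\le j_n+J(z)$ for all $z$. Hence

$$t\|\nabla J(z_n)\|\le j_n+\sup_{\|z\|\le t}J(z)\qquad(t>0).\tag{8}$$

Choose $\alpha>0$ such that $J\le1$ on the closed ball of radius $\alpha$. Then

$$\alpha\|\nabla J(z_n)\|\le1+j_n,\qquad\alpha\|f\|\le1+F^*(f)\quad\text{for all }f\in\mathcal X.\tag{9}$$

### 3.2 The Energy

Let $W_n=\frac12\langle Pz_n,z_n\rangle+J(z_n)$.

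In case (A), put

$$c=\bar\rho(1-\bar\rho/4),\qquad\mu=2(1-c)=\tfrac12(2-\bar\rho)^2,\qquad\theta_n=\rho_n/\bar\rho\in[\rho_n,1].$$

Choose $u_0\in\operatorname{dom}G$, taking $u_0=x_0$ if possible. Let $\bar g_0=g_0$, $\bar f_0=f_0$ and

$$u_{n+1}=(1-\rho_n)u_n+\rho_np_n,\qquad(\bar g_{n+1},\bar f_{n+1})=(1-\theta_n)(\bar g_n,\bar f_n)+\theta_n(g_n,f_n).$$

These sequences serve only in the proof. Define also

$$\bar a_n=-\bar g_n-\bar f_n-L^*y_n,\qquad r_n=x_n-u_n.$$

Let $\Phi_G(u,g)=G(u)+G^*(g)-\langle u,g\rangle$, and define $\Phi_F$ likewise. These Fenchel–Young gaps are nonnegative and convex in each argument separately. The energy is

$$V_n=W_n+\mu E_n,\qquad E_n=\Phi_G(u_n,\bar g_n)+\frac1{\bar\rho}\Phi_F(x_n,\bar f_n)+\frac12\|\bar a_n\|^2.\tag{10}$$

It is finite, since the domains of $G$, $G^*$ and $F^*$ are convex.

In case (B), we set $\mu=0$, $V_n=W_n$ and $r_n=\bar a_n=\bar f_n=0$. In both cases, $\varepsilon_n=\|e_n\|+\|r_n\|$.

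**Lemma 1.** *In case (A), for $\rho\in[0,\bar\rho]$ and $s,t\ge0$, we have $2-\rho-\mu>0$ and*

$$(2-\rho-\mu)st+\frac{\mu\bar\rho}{2(2-\rho/\bar\rho)}\,t^2\le\Big(1-\frac\rho2\Big)(s^2+ct^2).$$

*Proof.* First, $2-\bar\rho-\mu=\bar\rho(1-\bar\rho/2)>0$. The left side is convex in $\rho$ and the right side is affine, so it suffices to check the endpoints. At $\rho=\bar\rho$, the right side minus the left side is $(1-\bar\rho/2)(s-\bar\rho t/2)^2$. At $\rho=0$, since $\bar\rho/2\le c$, the left side is

$$2cst+(1-c)\tfrac{\bar\rho}2t^2\le s^2+c^2t^2+(1-c)ct^2=s^2+ct^2.\qquad\square$$

**Lemma 2.** *Assume (A) or (B), and (5). Assume that $\varepsilon_n\to0$ and $\sum\rho_n\varepsilon_n<+\infty$. Then $V_n$ converges, $(z_n)$ and $(J(z_n))$ are bounded, and*

$$\sum_n\rho_n(\|v_n\|^2+j_n)<+\infty.\tag{11}$$

*Proof.* We omit the index $n$ and mark the index $n+1$ by a superscript $+$. Write $D_n=D(z_{n+1},z_n)$ and

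$$S=1+\|z\|^2+\|\bar a\|^2+\|\bar f\|,\qquad R=\rho\varepsilon\,(S+j+\|v\|^2).$$

*(i) Variation of $W$.* By (7), the monotonicity of $A$ and $0\in A(0)$, we have $\langle Pv+\nabla J(z),z+v\rangle\le0$. Equivalently,

$$\langle Pz+\nabla J(z),v\rangle\le-\langle Pv,v\rangle-j.$$

Moreover,

$$W^+-W=\rho\langle Pz+\nabla J(z),d\rangle+\tfrac{\rho^2}2\langle Pd,d\rangle+D_n.$$

Substituting $d=v+e$ and using (9), we obtain

$$W^+-W\le-\rho\Big(1-\frac\rho2\Big)\big(\|v\|^2-2\langle La,b\rangle\big)-\rho j+D_n+CR.\tag{12}$$

*(ii) Variation of $E$ in case (A).* We use separate convexity, $\Phi_G(p,g)=0$ and $\rho\le\theta\le1$:

$$\begin{aligned}
\Phi_G(u^+,\bar g^+)&\le(1-\rho)(1-\theta)\Phi_G(u,\bar g)+(1-\rho)\theta\,\Phi_G(u,g)+\rho(1-\theta)\Phi_G(p,\bar g)\\
&\le(1-\theta)\Phi_G(u,\bar g)+\theta\big[\Phi_G(u,g)+\Phi_G(p,\bar g)\big]\\
&=\Phi_G(u,\bar g)+\theta\langle g-\bar g,a+r\rangle.
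\end{aligned}$$

The last line follows from $p-u=a+r$ and the identity

$$\Phi_G(u,g)+\Phi_G(p,\bar g)=\Phi_G(u,\bar g)+\Phi_G(p,g)+\langle g-\bar g,p-u\rangle.$$

Next, $\Phi_F(x^+,f)=F(x^+)-F(x)-\langle f,x^+-x\rangle\le D_n$. Therefore

$$\begin{aligned}
\Phi_F(x^+,\bar f^+)&\le\Phi_F(x^+,\bar f)+\Phi_F(x^+,f)\\
&=\Phi_F(x,\bar f)+\langle f-\bar f,x^+-x\rangle+2\Phi_F(x^+,f)\\
&\le\Phi_F(x,\bar f)+\rho\langle f-\bar f,a+e^x\rangle+2D_n.
\end{aligned}$$

Finally, put $w=\bar a-a=(g-\bar g)+(f-\bar f)$ and $m=\rho L^*(b+e^y)$. Then $\bar a^+=a+(1-\theta)w-m$, so

$$\begin{aligned}
\tfrac12\|\bar a^+\|^2-\tfrac12\|\bar a\|^2&=-\theta\langle w,a\rangle-\langle a,m\rangle+\tfrac12\|(1-\theta)w-m\|^2-\tfrac12\|w\|^2\\
&\le-\theta\langle w,a\rangle-\langle a,m\rangle+\frac{\|m\|^2}{2\theta(2-\theta)}.
\end{aligned}$$

Here we used the Cauchy–Schwarz inequality and $(1-\theta)^2+\theta(2-\theta)=1$.

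Add the three estimates with the weights in (10). The terms $\theta\langle w,a\rangle$ cancel. The terms containing $e$ or $r$ are at most $CR$, by (9) and the bound $\|g-\bar g\|\le\|\bar a\|+\|a\|+\|f\|+\|\bar f\|$. Hence

$$E^+-E\le-\rho\langle La,b\rangle+\frac{\rho\bar\rho}{2(2-\theta)}\|L^*b\|^2+\frac2{\bar\rho}D_n+CR.\tag{13}$$

*(iii) Dissipation.* In case (A), we have

$$c\|L^*b\|^2\le\lambda\|b\|^2.\tag{14}$$

Apply Lemma 1 with $s=\|a\|$ and $t=\|b\|/\sqrt c$. Since $\|L^*b\|\le\sqrt\lambda\,t$ and $\lambda\le\sqrt\lambda$,

$$(2-\rho-\mu)\langle La,b\rangle+\frac{\mu\bar\rho}{2(2-\theta)}\|L^*b\|^2\le\sqrt\lambda\Big(1-\frac\rho2\Big)\|v\|^2.$$

In case (B), we have directly $2\langle La,b\rangle\le\sqrt\lambda\|v\|^2$. With (12), and (13) in case (A), we obtain in both cases

$$V^+-V\le-\rho\Big(1-\frac{\bar\rho}2\Big)(1-\sqrt\lambda)\|v\|^2-\rho j+\Big(1+\frac{2\mu}{\bar\rho}\Big)D_n+CR.$$

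In case (A),

$$1+\frac{2\mu}{\bar\rho}=\frac{4-3\bar\rho+\bar\rho^2}{\bar\rho}\le\frac4{\bar\rho}\Big(1-\frac{\bar\rho}2\Big).$$

By (5), $D_n\le\gamma\rho\|v\|^2+\eta_n+CR$. The bound on $\gamma$ in (A) or (B) therefore gives a constant $\kappa>0$ such that

$$V^+-V\le-2\kappa\rho(\|v\|^2+j)+C\eta_n+CR.\tag{15}$$

*(iv) Lower bound on $V$.* We claim that, for some constant $C_0$ and all large $n$,

$$S+J(z)\le C(V+C_0).\tag{16}$$

In case (B), this follows from $V\ge\frac12(1-\sqrt\lambda)\|z\|^2+J(z)$.

In case (A), the nonnegativity of $G$, $G^*$ and $F$ gives

$$-\langle Lx,y\rangle=\langle x,\bar a+\bar g+\bar f\rangle\ge\langle x,\bar a\rangle+\langle r,\bar g\rangle+F^*(\bar f)-\Phi_G(u,\bar g)-\Phi_F(x,\bar f).$$

For $t\in\,]0,\mu]$, we deduce

$$V\ge Q_t+J(z)+t\big(F^*(\bar f)+\langle r,\bar g\rangle\big),$$

where

$$Q_t=\tfrac12\|z\|^2-(1-t)\langle Lx,y\rangle+t\langle x,\bar a\rangle+\tfrac\mu2\|\bar a\|^2.$$

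Take $t=\mu/2=1-c$. Since $c\langle Lx,y\rangle\le\frac c2\|x\|^2+\frac\lambda2\|y\|^2$,

$$Q_{\mu/2}\ge\frac\mu4\big(\|x+\bar a\|^2+\|\bar a\|^2\big)+\frac{1-\lambda}2\|y\|^2.\tag{17}$$

For large $n$ we have $\|r\|\le\alpha/2$. Then (9) and $\bar g=-\bar a-\bar f-L^*y$ give

$$F^*(\bar f)+\langle r,\bar g\rangle\ge\tfrac\alpha2\|\bar f\|-1-\tfrac\alpha2\big(\|\bar a\|+\|L\|\|y\|\big).$$

The negative linear terms are absorbed by (17), up to a constant. This proves (16).

*(v) Conclusion.* Since $\varepsilon_n\to0$, (15) and (16) yield, for large $n$,

$$V^++C_0\le(1+C\rho\varepsilon)(V+C_0)-\kappa\rho(\|v\|^2+j)+C\eta_n.$$

The third standard fact gives the convergence of $V_n$ and (11). The boundedness statements follow from (16). $\square$

### 3.3 Proof of Theorem 1

In case (A), $r_{n+1}=(1-\rho_n)r_n+\rho_ne_n^x$, so

$$\|r_{n+1}\|\le\|r_n\|-\rho_n\|r_n\|+\rho_n\|e_n\|.$$

Thus $\|r_n\|$ converges and $\sum\rho_n\|r_n\|<+\infty$. As $\sum\rho_n=+\infty$, the limit is $0$. Lemma 2 therefore applies in both cases. Together with (6), it gives $\sum\rho_n\|d_n\|^2<+\infty$.

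*Every weak cluster point is a solution.* Let $s_n=\|v_n\|^2+j_n$. For each $n$, let $N\ge n$ be the first index such that $\sum_{k=n}^N\rho_k\ge1$. This sum is at most $3$. Choose $k(n)\in[n,N]$ minimizing $s_k$. By (11),

$$s_{k(n)}\le\sum_{k\ge n}\rho_ks_k\to0,\qquad\|z_{k(n)}-z_n\|\le\Big(3\sum_{k\ge n}\rho_k\|d_k\|^2\Big)^{1/2}\to0.$$

Any weak cluster point $\bar z$ of $(z_n)$ is thus the weak limit of a subsequence along which $v_k\to0$ and $j_k\to0$.

Fréchet differentiability at $0$ gives $\sup_{\|z\|\le t}J(z)=o(t)$ as $t\to0$. So (8) implies $\nabla J(z_k)\to0$ strongly along this subsequence. We also have $Tz_k\rightharpoonup\bar z$. By (7) and the closedness of the graphs, $0\in A\bar z$ and $0\in\partial J(\bar z)$. Hence $\bar z\in\Omega$ and $\bar z$ solves (2).

*There is only one weak cluster point.* Undo the translation and the subtraction of affine functions. These operations do not change $E_n$. The energy associated with a solution $\hat z$ is therefore

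$$V_n(\hat z)=\tfrac12\langle P(z_n-\hat z),z_n-\hat z\rangle+D(z_n,\hat z)+\mu E_n,$$

with $E_n$ independent of $\hat z$, and the last term absent in case (B).

Let $z',z''$ be weak cluster points, and put $h=z'-z''=(h_x,h_y)$. Both are solutions, so $V_n(z')-V_n(z'')$ converges. Equivalently, $\langle z_n,Ph+\nabla J(z')-\nabla J(z'')\rangle$ converges. Comparing its limits along the two subsequences gives

$$\|h\|^2-2\langle Lh_x,h_y\rangle+\langle\nabla J(z')-\nabla J(z''),h\rangle=0.$$

Monotonicity in the first inclusion of (2) gives $\langle Lh_x,h_y\rangle\le0$. The last term is nonnegative, so $h=0$. Since $(z_n)$ is bounded, it converges weakly. $\square$

### 3.4 Proof of Theorem 2

If $\sum\rho_n=+\infty$, Theorem 1 applies. Suppose that $\sum\rho_n<+\infty$.

Under either set of hypotheses, $r_n=0$ for all $n$. Lemma 2 applies and gives $\sum\rho_n\|d_n\|^2<+\infty$. By the Cauchy–Schwarz inequality, $\sum\rho_n\|d_n\|<+\infty$, so $z_n$ converges strongly to some $\bar z$. As $J(z_n)$ is bounded and $J$ is lower semi-continuous, $\bar z\in\Omega$. Hence $d_n\to T\bar z-\bar z$.

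For large $n$ we have $\rho_n<\bar\rho$, so the trial $2\rho_n$ was rejected. The trial point tends to $\bar z$ and thus eventually lies in $\Omega$. By convexity,

$$\gamma\|d_n\|^2<\frac{D(z_n+2\rho_nd_n,z_n)}{2\rho_n}\le\langle\nabla J(z_n+2\rho_nd_n)-\nabla J(z_n),d_n\rangle.$$

The right side tends to $0$ by continuity of $\nabla J$ at $\bar z$. Therefore $T\bar z=\bar z$. $\square$

## 4 Variants

Exchanging $(x,F,G,\tau,L)$ with $(y,K^*,H^*,\sigma,-L^*)$ preserves (2). Our results thus transfer to the version that updates the dual variable first [1, Algorithm 2]. Sums $\sum_iH_i(L_ix)$ are covered by the product space construction of [1, Sect. 4], with $\|L\|^2=\|\sum_iL_i^*L_i\|$.

### 4.1 Unknown Operator Norm

**Algorithm 2.** Choose any $\tau,\sigma>0$ and $z_0\in\Omega$ with $x_0\in\operatorname{dom}G$. Set $\bar\rho=1/2$. For $n\ge0$:

1. Perform Steps 1 and 2 of Algorithm 1 without errors, and put $b_n=\tilde y_{n+1}-y_n$.
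2. While $2\bar\rho\tau\sigma\|L^*b_n\|^2>\|b_n\|^2$, halve $\bar\rho$. Keep the new value for later iterations.
3. Find $\rho_n$ by the backtracking rule with $\gamma=\bar\rho/16$, and set $z_{n+1}=z_n+\rho_nd_n$.

No extra call to $L^*$ is needed, since $L^*y_{n+1}=L^*y_n+\rho_nL^*b_n$.

**Theorem 3.** *Under the standing assumptions, the conclusions of Theorem 1 hold for Algorithm 2.*

*Proof.* A halving in Step 2 requires $2\bar\rho\tau\sigma\|L\|^2>1$, so $\bar\rho$ is eventually constant. All $x_n$ lie in $\operatorname{dom}G$, and we restart the analysis after the last halving.

The bound on $\|L\|$ in (A) was used only in (14) and (17). Step 2 gives (14) with $\lambda=1/2$. The value of $\gamma$ is admissible because $1/16<(1-2^{-1/2})/4$.

Since $\bar\rho\le1/2$, we have $\mu\ge9/8$. We may thus take $t=1$ in part (iv) of Lemma 2, and replace (17) by

$$Q_1=\tfrac12\|x+\bar a\|^2+\tfrac12\|y\|^2+\tfrac{\mu-1}2\|\bar a\|^2.$$

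The rest of Sect. 3 is unchanged. $\square$

### 4.2 Hölder Gradients

With a global modulus of continuity, the relaxation can be fixed in advance.

**Corollary 1.** *Suppose that $\Omega=\mathcal X\times\mathcal Y$ and that, for some $\beta>0$ and $\nu\in\,]0,1[$,*

$$\|\nabla J(z)-\nabla J(z')\|\le\beta\big(\|z-z'\|^\nu+\|z-z'\|\big)\quad\text{for all }z,z'.$$

*Let $\rho_n>0$ satisfy $\sum\rho_n=+\infty$ and $\sum\rho_n^{(1+\nu)/(1-\nu)}<+\infty$, and assume (6). Then Algorithm 1 converges weakly to a solution of (2), for all $\tau,\sigma>0$. The choice $\rho_n=1/(n+1)$ works for every $\beta$ and $\nu$.*

*Proof.* Rescale to $\tau=\sigma=1$, which only changes $\beta$ in the hypothesis. Choose $\bar\rho,\gamma$ as in (A). Young's inequality gives

$$D_n\le\beta\rho_n^{1+\nu}\|d_n\|^{1+\nu}+\beta\rho_n^2\|d_n\|^2\le\Big(\frac\gamma2+\beta\rho_n\Big)\rho_n\|d_n\|^2+C\rho_n^{(1+\nu)/(1-\nu)}.$$

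As $\rho_n\to0$, (5) holds from some index on. Apply Theorem 1 from that index. $\square$

Backtracking adapts to the local regularity.

**Corollary 2.** *In Theorem 2 or 3, suppose that the spaces are finite-dimensional and that $\nabla J$ is locally $\nu$-Hölder on $\Omega$, with $\nu\in\,]0,1]$. Then*

$$\min_{k\le n}\|d_k\|=o\big(n^{-\nu/(1+\nu)}\big).$$

*If $\nu=1$, then $\inf_n\rho_n>0$, so the number of trials per iteration is bounded.*

*Proof.* We have $z_n\to\hat z\in\Omega$ and $d_n\to0$. For large $n$, all trial points lie in a ball on which $\nabla J$ is $\nu$-Hölder. Either $\rho_n=\bar\rho$, or the rejection of $2\rho_n$ gives $\gamma\|d_n\|^2<C\rho_n^\nu\|d_n\|^{1+\nu}$. For $\nu=1$, this bounds $\rho_n$ from below. For every $\nu$, it gives $\|d_n\|^{1+1/\nu}\le C\rho_n\|d_n\|^2$. So $\sum\|d_n\|^{1+1/\nu}<+\infty$, which implies the rate. $\square$

For example, the case $\nu=1$ covers Poisson deconvolution with a positivity constraint and total variation regularization. The likelihood is used through its gradient and its values, with no smoothing near its singularity.

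### 4.3 Limits of the Results

In these examples, $\tau=\sigma=1$, $H^*=K^*=0$, and there are no errors.

*The cap in (A) is optimal.* Take $\mathcal X=\mathcal Y=\mathbb R$, $F=G=0$, $L=\ell$ and $\rho_n=\bar\rho$. This is the usual bilinear test problem, see [13–15]. Condition (5) holds, and $z_{n+1}=Mz_n$ with

$$M=I+\bar\rho\begin{pmatrix}0&-\ell\\\ell&-2\ell^2\end{pmatrix},\qquad\det(I+M)=4-\bar\rho(4-\bar\rho)\ell^2=4(1-\lambda).$$

If $\lambda\ge1$, then $M$ has a real eigenvalue at most $-1$. The iterates starting from a corresponding eigenvector do not converge.

*No relaxation sequence fixed in advance works for all differentiable $F$.* Let $\rho_n>0$ be given, and take $\mathcal X=\mathbb R$, $G=0$, $L=0$. Define

$$t_0=1,\quad s_{-1}=0,\quad s_n=s_{n-1}+3t_n/\rho_n,\quad t_{n+1}=\rho_ns_n-t_n\ge2t_n.$$

Let $F'$ be the odd, increasing, piecewise linear interpolant of $F'(t_n)=s_n$. Then $F$ is convex, differentiable and minimal at $0$. Yet $x_0=1$ gives $x_n=(-1)^nt_n$, which diverges.

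*Differentiability cannot be dropped.* This example is in the spirit of Nesterov's example for the conditional gradient method [24]. Take $\mathcal X=\mathbb R^2$, $L=0$ and $F(s,t)=4|s|+2t$. Let $G$ be the indicator function of $\{|s|+|t|\le1\}$. The unique minimizer is $(0,-1)$. Replace the gradient by the subgradient $(4,2)$ for $s\ge0$ and $(-4,2)$ for $s<0$. At every point of $[-1,1]\times\{0\}$, Step 1 returns $(-1,0)$ or $(1,0)$. The iterates therefore never leave this segment, however the $\rho_n\in\,]0,1]$ are chosen.

We do not claim that the bounds on $\gamma$ are optimal.
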